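# McNemar's Test under Dependence: A Sharp Factor of Two at a Fixed Disagreement Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a replacement classifier on dependent data need not require an exponential tail bound. Suppose an audit ends after a predeclared number of disagreements with the baseline. We prove that twice the exact one-sided McNemar p-value certifies positive average conditional improvement over that audit, under arbitrary dependence and at every sample size. No smaller constant works for all disagreement counts. The proof gives a finite-sample reflection inequality for sequences whose conditional means drift in both directions. A second lower bound covers every certificate, including randomized rules that inspect the order of outcomes: asymptotically, counts with limiting one-sided p-value $p\in(0,1/2)$ can be approved at level $\alpha$ on at most a fraction $\alpha/(2p)$ of their arrangements. For nonrandomized rules based on the paired counts, the optimal label cost is $(1+o(1))(z_{\alpha/2}+z_\epsilon)^2\omega/\Delta^2$. Here power $1-\epsilon$ is required at a specified independent alternative with disagreement $\omega$ and gain $\Delta$, the levels $\alpha,\epsilon<1/2$ are fixed, and $\Delta/\omega\to0$. Unrestricted rules also cost strictly more than independent testing, although their exact constant remains open.

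## 1 Introduction

An exact paired test and a martingale certificate can read the same two counts and reach different decisions. Anonymous (2026) uses both to protect the replacement of a uniform ensemble. The exact test assumes independent labels. The martingale certificate permits arbitrary dependence and protects average conditional improvement along the audit. In that paper's power calculations at gain $.01$, the nine-scale certificate needs 81–86% more labels than the exact test (its Table 6 and Appendix J.2). The difference mixes three costs: dependence, coverage of many times and scales, and exponential approximation of a tail. We isolate the first.

The main result is that the exact test survives with its p-value doubled, provided the number of disagreements is fixed in advance. The usual two-sided McNemar p-value is thus a valid one-sided certificate under arbitrary dependence. Brownian reflection suggests this factor in the limit, but gives no finite-sample bound. The conditional means can take either sign, the centered increments are asymmetric, and the target is itself random. We handle all three features with a gamma tail whose initial segment is replaced by a tangent line.

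We then ask whether a different certificate could avoid the doubling. The simplest adverse process produces conspicuous sequences, which a rule could learn to refuse. We construct a mixture of adverse processes that is exactly uniform over all sequences with given counts. It shows that, asymptotically, no valid rule can reliably approve counts whose doubled p-value exceeds its level.

Together, these results give the exact leading label cost for nonrandomized count rules. At the level, power and multiplicity correction used by Anonymous (2026), the limiting surcharge over independent testing is 12%. An optimally tuned exponential certificate has a surcharge of 37%. Our guarantees require predeclared caps on the counts, and they concern the audited history only.

## 2 Related Work

The paired test is due to McNemar (1947); Fagerland et al. (2013) compare its exact and mid-p versions. Binomial tails are known to survive dependence when the null constrains every conditional success probability (Elkouss & Wehner, 2016). Adaptively placed ties can nevertheless invalidate conditioning on their realized number (arXiv:2612.35536). An average null for independent heterogeneous pairs is studied in arXiv:2612.36344. Our target constrains only a sum of conditional means, along an arbitrarily dependent history.

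Existing guarantees for this target rest on exponential supermartingales. They include the bounds of Freedman (1973) and Kato (2020) and the empirical-Bernstein line of work (Fan et al., 2015; Howard et al., 2021; Chugg & Ramdas, 2025). Choe & Ramdas (2024), Balachandran (2026) and Anonymous (2026) apply such bounds to model comparison. Bentkus (2004) and Kuchibhotla (2024) recover the factor that exponential bounds lose, using bounds on increments or conditional variances. Our inequalities use observed counts, since conditional variances are unavailable to an auditor. Peng & Zhou (2020) show that adaptive variance control can asymptotically inflate a one-sided error by a factor approaching two. The contributions here are exact finite-sample validity with that factor and a lower bound against arbitrary rules.

Several proof ideas have precedents. Bounding a success probability by an excessive function follows Dubins & Savage (1965). Related tangent inequalities appear in Burkholder's method (Cox, 1982; Foster et al., 2018). Our gamma difference is the ternary case of the exponential reweighting in Gaffke (2005), and the median comparison follows the approach of van Zwet (1979). The lower bound uses a discrete form of Brownian-bridge innovations (Jeulin & Yor, 1990). Section 5 uses the moment-to-tail argument of Pinelis (1998).

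## 3 Reflection with Drifting Conditional Means

Let $H_0$ be a baseline and $H_1$ a candidate, both frozen before an audit adapted to $(\mathcal F_t)$. Put

$$U_t=\mathbf 1\{H_0(X_t)\ne Y_t\}-\mathbf 1\{H_1(X_t)\ne Y_t\},\qquad A_t=\sum_{i\le t}\mathbb E[U_i\mid\mathcal F_{i-1}].$$

The average conditional improvement is $A_t/t$. Let $B_t$ and $C_t$ count the values $+1$ and $-1$ through time $t$, and write $S_t=B_t-C_t$ and $D_t=B_t+C_t$. Every law of a $\{-1,0,1\}$-valued sequence arises in this way: take $H_0\equiv-1$ and $H_1(x)=x$, with examples $(1,1)$, $(1,-1)$ and $(-1,-1)$. Throughout, $\Phi$ is the standard normal distribution function, $\overline\Phi=1-\Phi$, and $\overline\Phi(z_\alpha)=\alpha$.

### 3.1 A finite-sample inequality

Let $\Gamma_b$ and $\Gamma'_{c+1}$ be independent unit-rate gamma variables with the indicated shapes, where $\Gamma_0=0$. Define

$$Z_{b,c}=(\Gamma'_{c+1}-c)-(\Gamma_b-b),\qquad F_{b,c}(y)=\Pr(Z_{b,c}\ge y).$$

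**Theorem 1 (Reflection with capped counts).** *For every adapted sequence in $\{-1,0,1\}$, all fixed integers $b,c\ge0$, and every real $y$,*

$$\Pr\{\exists t:\ C_t\le c,\ \ \min(B_t,b)-C_t-A_t\ge y\}\le2F_{b,c}(y).\tag{1}$$

Observing a disagreement changes $F_{b,c}$ by exactly its first-order Taylor term. A drifting conditional mean therefore does no harm wherever the tail is convex. We replace the remaining part of $2F_{b,c}$ by the tangent through $(0,1)$ and show that the result is still a supermartingale. Appendix A gives the proof.

To obtain a numerical certificate, choose $y$ with $2F_{b,c}(y)=\alpha$. With probability at least $1-\alpha$,

$$\frac{A_t}{t}>\frac{\min(B_t,b)-C_t-y}{t}\quad\text{for all }t\ge1\text{ with }C_t\le c.\tag{2}$$

For fixed $\alpha$, the central limit theorem gives $y\sim z_{\alpha/2}\sqrt{b+c}$. For $J$ candidates, use level $\alpha/J$ for each.

Taking $b=0$ gives a statement about arbitrary adapted events with conditional probabilities $q_i$. The probability that $\sum q_i$ reaches $\mu$ while at most $c$ events have occurred is at most $2\Pr\{\mathrm{Poisson}(\mu)\le c\}$. Freedman (1973) obtains the Chernoff bound for this Poisson tail.

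### 3.2 The exact paired test

**Theorem 2 (Worst-case size of McNemar's test).** *Fix integers $d/2<b\le d$. Let $\tau$ be the time of the $d$th disagreement and let $p=\Pr\{\mathrm{Bin}(d,1/2)\ge b\}$. Then*

$$2p-2^{-d}\binom db\ \le\ \sup\Pr\{\tau<\infty,\ B_\tau\ge b,\ A_\tau\le0\}\ \le\ 2p,\tag{3}$$

*where the supremum is over all adapted sequences in $\{-1,0,1\}$.*

The worst-case size thus lies between the two-sided mid-p value and the two-sided exact p-value. If $(2b-d)/\sqrt d\to z>0$, both converge to $2\overline\Phi(z)$. Hence approval when the doubled p-value is at most $\alpha$ is valid for every $d$, and at each $\alpha\in(0,1)$ any smaller multiplier fails for large $d$. The upper bound is a special case of Theorem 1, so the constant in (1) is also optimal.

For comparison, the supermartingale $(1+\lambda)^{B_t}(1-\lambda)^{C_t}e^{-\lambda A_t}$ bounds the same probability by the binomial Chernoff bound. That bound is exact at $b=d$, but in the regime above it tends to $e^{-z^2/2}$. At $z=1.96$ it gives $.146$, whereas (3) gives $.050$.

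The count must be declared beforehand. Suppose a rule at a fixed time $k$ uses the realized $D_k$ and multiplies its p-value by any constant. A process can toss fair signs until the rule would approve, and produce only zeros afterwards. Then $A_k=0$, while the law of the iterated logarithm makes the approval probability tend to one as $k\to\infty$. Equation (2) remains available at such an endpoint.

## 4 Limits on Every Certificate

### 4.1 Order and randomization

A *rule* is a function $\varphi:\{-1,0,1\}^k\to[0,1]$ giving the probability of approval. It is *$\alpha$-valid* if

$$\mathbb E_Q[\varphi(U)\mathbf 1\{A_k\le0\}]\le\alpha$$

for every law $Q$, with $A_k$ computed under $Q$ in the natural filtration. Write $\overline\varphi(b,c)$ for the average of $\varphi$ over sequences with $B_k=b$ and $C_k=c$. Under any i.i.d. law, this is the approval probability given the counts.

**Theorem 3 (Approval ceiling for arbitrary rules).** *Fix $\alpha\in(0,1)$. Consider any sequence of $\alpha$-valid rules and counts with $d=b+c\le k$, $d\to\infty$, and $(b-c)/\sqrt d\to z\in(0,\infty)$. Then*

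$$\limsup\overline\varphi(b,c)\le\frac{\alpha}{2\overline\Phi(z)}.\tag{4}$$

The adverse law fixes the sums of short blocks and reveals each block without replacement. Its innovation martingale has almost full variance even though the final counts are fixed. If that martingale reaches $b-c$, the law becomes deterministic, and the conditional improvement ends at or below zero. Widely separated block lengths give nearly independent martingales on the same sequence. Consequently, no substantial set of arrangements is safe from all these laws (Appendix B.1).

### 4.2 The label cost of dependence

A *count rule* is a $\{0,1\}$-valued function of $(B_k,C_k)$. The single-candidate endpoint rules of Anonymous (2026) have this form. Consider i.i.d. observations with $\mathbb EU_t=\Delta>0$ and $\mathbb EU_t^2=\omega$. Let $k_{\rm count}$ be the least $k$ at which some $\alpha$-valid count rule approves with probability at least $1-\epsilon$. Define $k_{\rm all}$ in the same way for all rules. Rules may be designed for the specified $(\Delta,\omega)$, but must be valid under every law.

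**Theorem 4 (Sharp count-rule cost and a strict general gap).** *Fix $\alpha,\epsilon\in(0,1/2)$. Along any sequence with $\omega\in(0,1]$ and $\Delta/\omega\to0$,*

$$\frac{k_{\rm count}\Delta^2}{\omega}\to(z_{\alpha/2}+z_\epsilon)^2,\qquad \liminf\frac{k_{\rm all}\Delta^2}{\omega}>(z_\alpha+z_\epsilon)^2.\tag{5}$$

The last constant is the classical cost when validity is required only under independence. Equation (2) attains the first limit, and Theorem 3 supplies both lower bounds (Appendix B.2).

**Table 1:** Limiting budgets $k\Delta^2/\omega=(\text{threshold}+z_\epsilon)^2$ at $\alpha=.05$ and 90% power, with each of $J$ candidates tested at level $\alpha/J$. Thresholds apply to $S_k/\sqrt{D_k}$. The exponential rows assume that an ideal scale is available; those certificates also cover all times without caps.

| Certificate | Arbitrary dependence | Threshold | $J=1$ | $J=12$ |
|---|---|---|---|---|
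| One-sided exact test | No | $z_{\alpha/J}$ | 8.6 | 15.4 |
| Reflection, Equation (2) | Yes | $z_{\alpha/(2J)}$ | 10.5 | 17.2 |
| Exponential, one scale | Yes | $\sqrt{2\log(J/\alpha)}$ | 13.9 | 21.1 |
| Exponential, nine scales | Yes | $\sqrt{2\log(9J/\alpha)}$ | 20.3 | 27.0 |

## 5 Bounded Losses with a Single Cap

A gamma tail also controls real-valued loss differences, with a larger constant. In this section $S_t=\sum_{i\le t}U_i$ and $D_t=\sum_{i\le t}U_i^2$.

**Proposition 5 (Gamma tail with observed variation).** *For every adapted sequence in $[-1,1]$ and fixed $v,y\ge0$,*

$$\Pr\{\exists t:\ D_t\le v,\ S_t-A_t\ge y\}\le\frac{e^2}{2}\Pr\{\Gamma_{v+1}-(v+1)\ge y\}.\tag{6}$$

The function $-\log(1-\lambda)-\lambda$ in the empirical-Bernstein supermartingale is the log moment generating function of a centered exponential. That supermartingale therefore bounds the left side of (6) by the Chernoff bound for $\Gamma_v-v$. Proposition 5 replaces this with a constant times an actual gamma tail (Appendix C). We do not claim that $e^2/2$ is optimal.

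## 6 Discussion and Conclusion

At a predeclared disagreement count, arbitrary dependence costs the exact paired test a factor of two in its p-value. The factor suffices at every sample size, and asymptotically no rule reliably approves beyond the resulting threshold. For count rules, this determines how far the temporal certificate of Anonymous (2026) can be improved at a specified alternative with small relative gain.

For randomized or order-dependent rules, (4) leaves room for occasional approval beyond the threshold. Their leading label constant is strictly above $(z_\alpha+z_\epsilon)^2$ and at most $(z_{\alpha/2}+z_\epsilon)^2$; we have not identified it. We also make no optimality claim for the Bonferroni correction, and none of the results guarantees improvement after the audit.

## A Gamma Tails and the Reflection Inequality

Let $f_{b,c}$ be the density of $Z_{b,c}$. Convolution preserves log-concavity, so this density is log-concave. It is continuous and positive on $(0,\infty)$.

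### A.1 A median bound

**Lemma 6.** *For all integers $b,c\ge0$, $F_{b,c}(0)>1/2$.*

*Proof.* Let $\zeta$ be the difference of two independent gamma variables of shape $\min(b,c+1)$. Either $\zeta=0$, or it has a positive symmetric log-concave density. Hence $\chi(u)=\Pr(|\zeta|<u)$ is positive for $u>0$, and $\chi(u)/u$ is nonincreasing. For an independent $\xi$ with density $g$, symmetry gives

$$2\Pr(\xi+\zeta\ge0)-1=\int_0^\infty\chi(u)\{g(u)-g(-u)\}\,du.\tag{7}$$

Suppose $c\ge b$ and put $\nu=c-b$. Then $Z_{b,c}$ has the law of $\xi+\zeta$ with $\xi=\Gamma_{\nu+1}-\nu$. For $0<u<\nu$,

$$\log\frac{g(u)}{g(-u)}=\nu\log\frac{\nu+u}{\nu-u}-2u>0.$$

For $u>\nu$, we have $g(-u)=0<g(u)$. Thus (7) is positive.

Suppose $b\ge c+1$ and put $\nu=b-c-1$. Now $Z_{b,c}$ has the law of $1+\xi+\zeta$ with $\xi=\nu-\Gamma_\nu$. Since $\xi+\zeta$ has a positive density, it suffices to show $\Pr(\xi+\zeta\ge0)\ge1/2$. This is immediate for $\nu=0$. For $\nu\ge1$ and $0<u<\nu$,

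$$\log\frac{g(u)}{g(-u)}=2u-(\nu-1)\log\frac{\nu+u}{\nu-u}.$$

This function is concave, vanishes at zero, and has positive slope there. Also $g(u)=0$ for $u>\nu$. So there is $u_0>0$ such that $g(u)-g(-u)$ is nonnegative below $u_0$ and nonpositive above it. By monotonicity of $\chi(u)/u$, the integral in (7) is at least

$$\frac{\chi(u_0)}{u_0}\int_0^\infty u\{g(u)-g(-u)\}\,du=\frac{\chi(u_0)}{u_0}\,\mathbb E\xi=0.\qquad\square$$

### A.2 Exact tangent identities

For a state $\sigma=(b,c)$ with $b,c\ge0$, define

$$\sigma^{1}=(b-1,c),\qquad \sigma^0=(b,c),\qquad \sigma^{-1}=(b,c-1).$$

Call $u\in\{-1,0,1\}$ *admissible* unless $u=1$ and $b=0$. Set $F_{b,-1}=0$. For every admissible $u$ and $w>0$,

$$F_{\sigma^u}(w-u)\le F_\sigma(w)+uf_\sigma(w).\tag{8}$$

To verify this, let $E$ be a unit exponential independent of a variable $\xi$. Conditioning on $\xi$ shows that the densities of $\xi+E$ and $\xi-E$ are, respectively,

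$$\Pr(\xi+E\ge w)-\Pr(\xi\ge w)\quad\text{and}\quad\Pr(\xi\ge w)-\Pr(\xi-E\ge w).$$

In law, $Z_{b,c}=Z_{b,c-1}-1+E$ when $c\ge1$, and $Z_{b,c}=Z_{b-1,c}+1-E$ when $b\ge1$. These give equality in (8). When $c=0$ and $u=-1$, the first density formula gives $F_\sigma-f_\sigma\ge0$, as required. The case $u=0$ is trivial.

### A.3 Replacing the initial segment by a tangent

The function $F_\sigma(w)+wf_\sigma(w)$ is continuous on $(0,\infty)$. It tends to $F_\sigma(0)>1/2$ at zero and to zero at infinity. Choose $y_\sigma>0$ at which it equals $1/2$.

The density is nonincreasing on $[y_\sigma,\infty)$. Otherwise, unimodality would make it nondecreasing on $(0,y_\sigma]$, which would give $F_\sigma(y_\sigma)+y_\sigma f_\sigma(y_\sigma)\ge F_\sigma(0)>1/2$.

Put $\ell_\sigma(y)=1-2f_\sigma(y_\sigma)y$, the tangent to $2F_\sigma$ at $y_\sigma$. Define

$$G_\sigma(y)=\begin{cases}\ell_\sigma(y),&y\le y_\sigma,\\2F_\sigma(y),&y\ge y_\sigma,\end{cases}\qquad W_\sigma=\min(1,G_\sigma),\qquad W_{b,-1}=0.$$

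The function $G_\sigma$ is positive, decreasing, convex and differentiable on $\mathbb R$. Thus $W_\sigma$ equals one on $(-\infty,0]$ and equals the convex function $G_\sigma$ on $[0,\infty)$. Moreover,

$$W_\sigma\le2F_\sigma\quad\text{on }\mathbb R.\tag{9}$$

Lemma 6 gives (9) for $y\le0$, and equality holds for $y\ge y_\sigma$. On $(0,y_\sigma)$, the derivative of $2F_\sigma-\ell_\sigma$ is $2\{f_\sigma(y_\sigma)-f_\sigma(y)\}$. By unimodality, its sign can change only from positive to nonpositive. The difference is nonnegative at both endpoints, so it is nonnegative between them.

**Lemma 7.** *For every real $w$ and admissible $u$,*

$$W_{\sigma^u}(w-u)\le G_\sigma(w)-uG_\sigma'(w).\tag{10}$$

*Proof.* For $w\ge y_\sigma$, the right side is $2\{F_\sigma(w)+uf_\sigma(w)\}$. Equations (8) and (9) give the claim.

For $w<y_\sigma$, the right side is $\ell_\sigma(w-u)$. If $w-u\le0$, this is at least one. Otherwise $0<w-u<y_\sigma-u$. The inequality $W_{\sigma^u}\le\ell_\sigma$ holds at zero, and it holds at $y_\sigma-u$ by the first case. Since $W_{\sigma^u}$ is convex on $[0,\infty)$, it holds at $w-u$. $\square$

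### A.4 Proof of Theorem 1

Obtain $\widetilde U$ from $U$ by replacing every $+1$ after the first $b$ with zero. This sequence is adapted and satisfies $\widetilde U_t\le U_t$. Put

$$\widetilde a_t=\mathbb E[\widetilde U_t\mid\mathcal F_{t-1}],\qquad R_t=y-\sum_{i\le t}(\widetilde U_i-\widetilde a_i),\qquad\sigma_t=(b-\min(B_t,b),\,c-C_t).$$

Let $\rho$ be the first $t\ge0$ with $R_t\le0$ or $C_t=c+1$, and let $N_t=W_{\sigma_{t\wedge\rho}}(R_{t\wedge\rho})$.

On $\{\rho\ge t\}$, write $\sigma=\sigma_{t-1}$ and $w=R_{t-1}+\widetilde a_t$. Both are $\mathcal F_{t-1}$-measurable, $\widetilde U_t$ is admissible, and $R_t=w-\widetilde U_t$. Lemma 7 and convexity give

$$\mathbb E[N_t\mid\mathcal F_{t-1}]\le G_\sigma(w)-\widetilde a_tG'_\sigma(w)\le G_\sigma(w-\widetilde a_t)=N_{t-1},$$

where the last equality uses $R_{t-1}>0$. Thus $N$ is a nonnegative supermartingale.

Since $\sum_{i\le t}\widetilde a_i\le A_t$, the event in (1) implies $R_t\le0$ at a time when $C_t\le c$. On that event $\rho<\infty$ and $N_\rho=1$. Ville's inequality and (9) bound its probability by $N_0=W_{b,c}(y)\le2F_{b,c}(y)$. $\square$

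### A.5 Proof of Theorem 2

Put $c=d-b$ and $s=b-c>0$. The event in (3) implies the event in (1) with $y=s$. Furthermore,

$$F_{b,c}(s)=\Pr(\Gamma_b\le\Gamma'_{c+1})=p.$$

Indeed, for two independent unit-rate Poisson processes, the $b$th arrival of the first precedes the $(c+1)$th of the second exactly when the first supplies at least $b$ of the first $d$ merged arrivals. This proves the upper bound.

For the lower bound, toss fair signs until their sum reaches $s$, and then alternate $+1,-1$ deterministically. If the sum reaches $s$ by time $d$, the number of remaining steps is even. Hence $B_d=b$ and $A_d=0$. By reflection for simple random walk, this occurs with probability

$$\Pr\{\mathrm{Bin}(d,1/2)\ge b\}+\Pr\{\mathrm{Bin}(d,1/2)>b\}=2p-2^{-d}\binom db.\qquad\square$$

## B Arbitrary Rules and Label Lower Bounds

### B.1 Proof of Theorem 3

Fix the placement of zeros that maximizes the average approval probability at counts $(b,c)$. Deterministic zeros contribute nothing to $A_k$, so we may delete them and assume $k=d$. Let $P$ be uniform on the sign sequences with sum $s=b-c$. It suffices to bound $\mathbb E_P\varphi$.

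**Block innovations.** In a block of length $L$,

$$\sum_{l=1}^L\Big(U_l-\frac1{L-l+1}\sum_{i=l}^LU_i\Big)=\sum_{i=1}^Lw_i^LU_i,\qquad w_i^L=1-\sum_{l=1}^i\frac1{L-l+1}.\tag{11}$$

Let $h_L=\sum_{l\le L}1/l$. The weights sum to zero and decrease within the block. Their absolute values and their total variation are at most $h_L$. The coefficient vectors of the $L$ summands on the left of (11) are orthogonal, with squared norms $1-1/(L-l+1)$. Hence $\sum_{i\le L}(w_i^L)^2=L-h_L$.

Extend the weights periodically. If $L$ divides $L'$, then

$$\Big|\sum_{i\le L'}w_i^Lw_i^{L'}\Big|\le Lh_Lh_{L'}.\tag{12}$$

To see this, subtract from $w^{L'}$ its first value on each $L$-block, which leaves the sum unchanged. Each block then contributes at most $Lh_L$ times the oscillation of $w^{L'}$ on it. These oscillations total at most $h_{L'}$.

Fix integers $K,m$ and lengths $L_1,\dots,L_m$, each dividing the next. For $r\le K$ and $j\le m$, define

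$$t_r=L_m\Big\lfloor\frac{rd}{KL_m}\Big\rfloor,\qquad M^j_t=\sum_{i\le t}w_i^{L_j}U_i,\qquad \mathcal E_j=\Big\{\max_{r\le K}M^j_{t_r}\ge s\Big\}.$$

**Each event is an error event.** We claim that

$$\mathbb E_P[\varphi\mathbf 1_{\mathcal E_j}]\le\alpha\quad\text{for every }j.\tag{13}$$

Partition the indices into consecutive blocks of length $L_j$, allowing a shorter final block. Fix a feasible vector $\beta$ of block sums with total $s$. Fix also a table $\mathsf T$ that assigns to every prefix consistent with $\beta$ a completion consistent with $\beta$.

The law $Q_{\beta,\mathsf T}$ samples each block without replacement until the first checkpoint $t_r$ with $M^j_{t_r}\ge s$. It then follows the completion specified by $\mathsf T$. Up to that checkpoint, the conditional mean is the average of the signs remaining in the block. Afterwards, each sign equals its conditional mean. By (11), on $\mathcal E_j$ we have

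$$A_d=s-M^j_{t_r}\le0.$$

Validity therefore gives $\mathbb E_{Q_{\beta,\mathsf T}}[\varphi\mathbf 1_{\mathcal E_j}]\le\alpha$. Now draw $\beta$ from its law under $P$, and draw each table entry independently and uniformly among its feasible completions. The resulting mixture of the laws $Q_{\beta,\mathsf T}$ is exactly $P$. This proves (13).

**The events are nearly independent.** We use the following case of the combinatorial central limit theorem (Hoeffding, 1951). Suppose $s/d\to0$ and the coefficients $x_{i,d}$ are uniformly bounded, sum to zero, and satisfy $d^{-1}\sum_i x_{i,d}^2\to v$. Then $d^{-1/2}\sum_i x_{i,d}U_i$ converges under $P$ to $N(0,v)$.

By the Cramér–Wold device, $(M^j_{t_r}/\sqrt d)_{j,r}$ converges to a centered Gaussian vector with covariances $\Sigma_{jj'}\min(r,r')/K$, where

$$\Sigma_{jj}=1-\frac{h_{L_j}}{L_j},\qquad|\Sigma_{jj'}|\le\frac{L_jh_{L_j}h_{L_{j'}}}{L_{j'}}\quad(j<j').$$

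Choosing the lengths successively large makes $\Sigma$ arbitrarily close to the identity. At the identity, the limiting events are independent. Each has probability $q_K=\Pr\{\max_{r\le K}\mathsf B_{r/K}\ge z\}$, where $\mathsf B$ is standard Brownian motion, and their boundaries have probability zero. The average of their indicators has variance at most $1/(4m)$. We can thus fix the lengths so that $V=m^{-1}\sum_j\mathbf 1_{\mathcal E_j}$ satisfies

$$\limsup_{d\to\infty}\mathbb E_P(V-q_K)^2\le1/m.$$

Averaging (13) and using $0\le\varphi\le1$ gives

$$\alpha\ge\mathbb E_P[\varphi V]\ge q_K\mathbb E_P\varphi-\mathbb E_P|V-q_K|.$$

Hence $\limsup\mathbb E_P\varphi\le(\alpha+m^{-1/2})/q_K$. Let $m\to\infty$ and then $K\to\infty$. Path continuity and Brownian reflection give $q_K\to2\overline\Phi(z)$. $\square$

### B.2 Proof of Theorem 4

Put $\theta=\Delta/\omega$. Let $P_1$ be the specified i.i.d. law, and let $P_0$ be the i.i.d. law with the same disagreement and zero gain. Every valid rule has $\mathbb E_0\varphi\le\alpha$.

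Suppose $k\omega\theta^2\to\mu^2$ with $0<\mu<\infty$. Then $k\omega\to\infty$, and under either law both $B_k$ and $C_k$ equal $(1+o_P(1))k\omega/2$. By Lindeberg's theorem, $T=S_k/\sqrt{D_k}$ converges to $N(0,1)$ under $P_0$ and to $N(\mu,1)$ under $P_1$.

**Attainment.** Fix $\eta>0$, take $b=c=\lceil(1+\eta)k\omega/2\rceil$, and solve $2F_{b,b}(y)=\alpha$. Then $y>0$ and $y\sim z_{\alpha/2}\sqrt{2b}$. Approve when $\min(B_k,b)-C_k\ge y$. This forces $C_k\le c$, so Theorem 1 proves validity. The power tends to $\Phi(\mu-\sqrt{1+\eta}\,z_{\alpha/2})$. Since $\eta$ is arbitrary, every $\mu>z_{\alpha/2}+z_\epsilon$ suffices.

**Reduction for the lower bounds.** Take rules with power at least $1-\epsilon$ along a subsequence attaining the relevant lower limit $\mu^2$ in (5). Attainment shows that $\mu$ is finite. Also $\mathrm{KL}(P_1\|P_0)\le k\omega\theta^2$ for the full sample. If $\mu=0$, Pinsker's inequality would limit the power to $\alpha+o(1)$. So $\mu>0$.

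Theorem 3 holds along every sequence of counts. It therefore gives

$$\overline\varphi\le\frac{\alpha}{2\overline\Phi(T)}+o(1)\tag{14}$$

uniformly when $D_k\ge k\omega/2$ and $T$ lies in a compact subset of $(0,\infty)$. On a sequence with $S_k\le0$, validity under the point mass at that sequence gives $\varphi\le\alpha$.

**Count rules.** Here $\overline\varphi\in\{0,1\}$. It vanishes for $T\le0$ and, by (14), eventually vanishes on $\{\eta\le T\le z_{\alpha/2}-\eta,\ D_k\ge k\omega/2\}$ for each $\eta>0$. The limiting power is thus at most $\Phi(\mu-z_{\alpha/2})$. Hence $\mu\ge z_{\alpha/2}+z_\epsilon$.

**All rules.** Under $P_0$, the likelihood ratio satisfies

$$\Lambda=(1+\theta)^{B_k}(1-\theta)^{C_k}=\lambda(T)e^{o_P(1)},\qquad\lambda(z)=e^{\mu z-\mu^2/2}.$$

It is uniformly integrable because $\mathbb E_0\Lambda^2=(1+\omega\theta^2)^k$ is bounded. The level constraint gives

$$\mathbb E_1\varphi=\mathbb E_0[\Lambda\overline\varphi]\le\alpha\lambda(z_\alpha)+\mathbb E_0[(\Lambda-\lambda(z_\alpha))_+\overline\varphi].$$

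Using (14) and $\overline\varphi\le1$, the limiting power is at most

$$\Phi(\mu-z_\alpha)-\int_{z_\alpha}^{z_{\alpha/2}}\{\lambda(z)-\lambda(z_\alpha)\}\Big(1-\frac\alpha{2\overline\Phi(z)}\Big)\,d\Phi(z).$$

The integral is strictly positive, so $\mu>z_\alpha+z_\epsilon$. $\square$

## C Gamma Comparison for Bounded Losses

### C.1 A one-step inequality

For $|u|\le1$, put $\xi=\Gamma_{u^2}-u^2$. For every real $x$,

$$(u-x)_+^2\le\mathbb E[(\xi-x)_+^2+2u(\xi-x)_+].\tag{15}$$

The case $u=0$ is trivial. Otherwise, since $\xi$ has mean zero and variance $u^2$,

$$\mathbb E[(\xi-x)^2+2u(\xi-x)]=(u-x)^2.\tag{16}$$

Let $u>0$. For $x\ge u$, the left side of (15) is zero. For $x<u$, on $\{\xi<x\}$ we have $0<x-\xi\le u+u^2\le2u$. The integrand in (16) is nonpositive there, and deleting it proves (15).

Let $u<0$. For $x\le-u^2$, we have $\xi\ge x$, so (16) suffices. For $x>-u^2\ge u$, the left side of (15) is zero. Put $x'=x+u^2>0$. The ratio $\mathbb E(\xi-x)_+^2/\mathbb E(\xi-x)_+$ is the mean of the density on $z>0$ proportional to

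$$z^{u^2}e^{-z}(1+x'/z)^{u^2-1}.$$

The last factor is nondecreasing in $z$. This mean is therefore at least $\mathbb E\Gamma_{1+u^2}=1+u^2\ge2|u|$, which proves (15).

### C.2 Proof of Proposition 5

Fix $x_0<y+1$. Define $\Psi_r(m)=\mathbb E(m+\Gamma_{r+1}-r-x_0)_+^2$ for $r\ge0$, and $\Psi_r=0$ for $r<0$. For $r\ge0$ and $|u|\le1$,

$$\Psi_{r-u^2}(m+u)\le\Psi_r(m)+u\Psi_r'(m).\tag{17}$$

If $u^2\le r$, split off an independent $\Gamma_{u^2}$ and apply (15) conditionally. If $u^2>r$, the left side is zero. The right side is nonnegative because $\Psi_r'\ge0$ and integration by parts in one exponential summand gives $\Psi_r(m)-\Psi_r'(m)=\mathbb E(m+\Gamma_r-r-x_0)_+^2\ge0$.

Write $M_t=S_t-A_t$ and $a_t=\mathbb E[U_t\mid\mathcal F_{t-1}]$. On $\{D_{t-1}\le v\}$, apply (17) with $r=v-D_{t-1}$ and $m=M_{t-1}-a_t$. Convexity gives

$$\mathbb E[\Psi_{v-D_t}(M_t)\mid\mathcal F_{t-1}]\le\Psi_r(m)+a_t\Psi'_r(m)\le\Psi_r(M_{t-1}).$$

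So $\Psi_{v-D_t}(M_t)$ is a nonnegative supermartingale. On the event in (6), Jensen's inequality shows that it reaches $(y+1-x_0)^2$. The probability of that event is therefore at most $\Psi_v(0)/(y+1-x_0)^2$.

Let $q(x)=\Pr(\Gamma_{v+1}-v\ge x)$, and let $\kappa>0$ be its hazard rate at $y+1$. Log-concavity gives $q(x)\le q(y+1)e^{-\kappa(x-y-1)}$ for all $x$. With $x_0=y+1-2/\kappa$,

$$\Psi_v(0)=\int_0^\infty2z\,q(x_0+z)\,dz\le\frac{2e^2}{\kappa^2}\,q(y+1).$$

Dividing by $4/\kappa^2$ proves (6). $\square$
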